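# Deterministic Polynomial-Time Entropy Approximation for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a mixture of $K$ Gaussians in $\mathbb R^m$ is an explicit term plus a mutual information, which lies between $0$ and $\log K$. Existing deterministic approximations of this second term are either accurate only in special regimes or have no cost bound polynomial in $m$ and $K$. We give a deterministic polynomial-time approximation scheme. If the covariance matrices are within a fixed ratio of one another, it computes the mutual information to any fixed relative accuracy, up to an inverse-polynomial additive error. Nothing is assumed about the means, the weights or the dimension. The main tool is a comparison theorem that replaces $K$ quadratic polynomials of a Gaussian vector by quadratic polynomials in $O(\log K)$ variables. For arbitrary covariance matrices, we give a deterministic polynomial-time approximation within a universal factor. We also show that no estimator built from pairwise separations of the components can achieve either guarantee.

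## 1 Introduction

Gaussian mixtures serve as variational posteriors, as predictive distributions in active learning, and as output distributions of communication channels. In each role the objective contains the entropy of the mixture, for which no closed form is available. Sampling gives an estimate that is accurate with high probability. A long line of work has sought deterministic approximations with a guaranteed error that remain affordable in high dimension.

Two closed forms bracket the entropy. The lower one is the average entropy of the components, and the upper one adds the entropy of the mixing coefficients. Furuya et al. (2022) proved that the upper one is accurate when the components are far apart. They left open how to treat overlapping components, and how to decide which closed form to use.

The problem is hardest when both the number $K$ of components and the dimension $m$ are large. The two closed forms can then differ by $\log K$, and direct numerical integration has exponential cost. We show that the entropy can nevertheless be located deterministically. We make the following contributions.

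- **(Main result: An approximation scheme)** If the covariance matrices are within a fixed ratio, the entropy can be computed with error $\varepsilon\log K$ in time polynomial in $m$ and $K$, for every fixed $\varepsilon>0$. The error is in fact relative to the mutual information (Theorem 4.2). The method also applies to the Kullback–Leibler divergence between two mixtures (Corollary 4.4).

- **(Dimension reduction for quadratic polynomials)** The expected log-sum-exp of $K$ quadratic polynomials of a Gaussian vector is preserved, up to a small change of temperature, by a deterministic reduction to $O(\log K)$ variables (Theorem 4.5).

- **(Arbitrary covariance matrices)** With no assumption on the mixture, the mutual information can be computed within a universal factor in deterministic polynomial time (Theorem 4.7).

- **(Limits of pairwise formulas)** Every estimator based on pairwise comparisons of the components has worst-case error nearly $\frac12\log K$, even for a fixed covariance ratio (Proposition 4.9). The midpoint of the two closed forms already achieves this error.

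## 2 Related work

Most closed-form approximations compare the components two at a time. Examples are the Jensen bound of Huber et al. (2008), the variational formulas of Hershey and Olsen (2007), the bounds of Kolchinsky and Tracey (2017), and the calibrated overlap formula of Lee (2026). Bounds of this type for general mixtures go back to Haussler and Opper (1997). For a common covariance matrix, the two Kolchinsky–Tracey bounds determine the mutual information within a factor $4$. Theorem 4.2 replaces $4$ by $1+\varepsilon$ and allows different covariance matrices. Theorem 4.7 keeps a constant factor for all covariance matrices. The accuracy of the two bracketing formulas is studied by Melbourne et al. (2022) and Furuya et al. (2022).

Other methods can be refined at increasing cost. They include Taylor expansion with splitting (Huber et al., 2008), the bounds of Moshksar and Khandani (2016) and Nielsen and Sun (2016), polynomial expansions (Dahlke and Pacheco, 2023; Joudeh and Škorić, 2026), and Gauss–Hermite quadrature (Shim, 2026). To our knowledge, none has been shown to reach error $\varepsilon\log K$ at a cost polynomial in both $m$ and $K$.

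The closest algorithmic result is Meka's (2015) approximation scheme for the expected maximum of a Gaussian process. It combines a Johnson–Lindenstrauss projection, a Gaussian comparison inequality and a net, and we follow this outline. For a common covariance matrix the log-likelihood ratios are linear, and his method can be adapted directly. Different covariance matrices give quadratic log-likelihood ratios, to which the Gaussian comparison inequalities do not apply.

Dimension reduction for Gaussian polynomials was developed by De, Diakonikolas and Servedio (2014), and through a random linear substitution by Ghazi, Kamath and Raghavendra (2018). Their target dimensions grow at least polynomially with the number of polynomials, whereas we need a logarithmic dimension. Our comparison uses Gaussian interpolation, as in Chatterjee (2005) and Nourdin, Peccati and Viens (2014). We choose the projection by pessimistic estimators (Raghavan, 1988), as Engebretsen, Indyk and O'Donnell (2002) did for vectors.

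## 3 Entropy approximation for Gaussian mixtures

Let $K\ge2$ and

$$q=\sum_{k=1}^K\pi_kp_k,\qquad p_k=\mathcal N(\mu_k,\Sigma_k),$$

where $\pi_k>0$, $\sum_k\pi_k=1$, and each $\Sigma_k\in\mathbb R^{m\times m}$ is positive definite. The entropy $H[q]=-\int q\log q$ lies between

$$\underline H[q]=\frac12\sum_k\pi_k\log\det(2\pi e\Sigma_k)\qquad\text{and}\qquad\widetilde H[q]=\underline H[q]-\sum_k\pi_k\log\pi_k .$$

Let $Z$ have law $\pi$, and let $X$ have law $p_Z$ given $Z$. The quantity to be computed is

$$I[q]:=H[q]-\underline H[q]=I(Z;X)=\sum_k\pi_k\,\mathrm{KL}(p_k\|q)\in[0,\log K].\tag{3.1}$$

We measure cost in exact real arithmetic. An *operation* is an arithmetic step, a comparison, or an evaluation of $\exp$, $\log$ or the normal distribution function. Diagonalizing a symmetric $m\times m$ matrix counts as $O(m^3)$ operations.

The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line. For a square matrix $A$, we write $A^\circ$ for $A$ with its diagonal set to zero.

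## 4 Theoretical error analysis of the deterministic approximations

**Definition 4.1.** A family of Gaussians has *covariance ratio at most $\kappa\ge1$* if $\Sigma_k\preceq\kappa\Sigma_l$ for all $k,l$.

Equivalently, $\|\Sigma_l^{-1/2}\Sigma_k^{1/2}\|_{\rm op}^2\le\kappa$. This is the assumption under which Furuya et al. (2022) characterize the validity of $\widetilde H$. It is affine invariant. The matrices need not commute, and they may differ in all $m$ directions.

### 4.1 Comparable covariance case

**Theorem 4.2.** *There is a deterministic algorithm with the following property. Given a mixture $q$ with covariance ratio at most $\kappa$, and $\varepsilon,\delta\in(0,\frac12)$, it outputs $\widehat H$ such that*

$$H[q]\le\widehat H\le H[q]+\varepsilon I[q]+\delta .$$

*It uses at most $m^C(K/\delta)^{(\kappa/\varepsilon)^C}$ operations.*

The proof applies Theorem 4.5 below to each term of (3.1) and then integrates on a grid. See Appendix A.3.

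**Remark 4.3.** Theorem 4.2 has the following consequences.

(i) Error $\varepsilon\log K$ costs $m^CK^{(\kappa/\varepsilon)^C}$ operations. The errors of $\underline H$ and $\widetilde H$ are then known to the same accuracy, which gives a criterion for choosing between them.

(ii) Absolute error $\delta$ costs $m^C\exp\big((\kappa\delta^{-1}\log 2K)^C\big)$ operations. For fixed $\kappa$ and $\delta$, this is polynomial in $m$ and quasi-polynomial in $K$.

(iii) The algorithm bounds each $\mathrm{KL}(p_k\|q)$ from above. Since $\partial H/\partial\pi_k=H[p_k]+\mathrm{KL}(p_k\|q)-1$, it also computes these derivatives, with $\pi$-averaged absolute error at most $\varepsilon I[q]+\delta$.

**Corollary 4.4.** *Let $p$ and $q$ be mixtures of at most $K$ Gaussians each, whose components together have covariance ratio at most $\kappa$. For $\varepsilon\in(0,\frac12)$, one can compute $\mathrm{KL}(p\|q)$ deterministically with error at most $\varepsilon(\mathrm{KL}(p\|q)+\log K)$ in $m^CK^{(\kappa/\varepsilon)^C}$ operations.*

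We now state the dimension reduction. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and consider the centered polynomials

$$Q_j(g)=a_j\cdot g+\tfrac12\big(g^TM_jg-\operatorname{tr}M_j\big),\qquad j=1,\dots,K,\tag{4.1}$$

with $M_j$ symmetric. Assume that numbers $\tau\ge1$, $N\ge\log(3K)$ and $D_j$ satisfy

$$\|M_j\|_{\rm op}\le\tau,\qquad|a_j|^2+\|M_j\|_F^2\le\tau^2D_j,\qquad D_j\le N.\tag{4.2}$$

For positive weights with $\sum_j\pi_j\le1$ and a temperature $T>0$, put

$$F_T(y)=T\log\sum_j\pi_j\exp\Big(-D_j+\frac{y_j}T\Big),\qquad y\in\mathbb R^K .$$

**Theorem 4.5.** *Let $\lambda\in(0,1)$. There are $d\le CN\tau^{16}\lambda^{-8}$ and a matrix $J\in\{\pm d^{-1/2}\}^{m\times d}$, computable deterministically in $m^Ce^{Cd}$ operations, with the following property. Let $z$ be a standard Gaussian vector in $\mathbb R^d$, and put*

$$Q'_j(z)=J^Ta_j\cdot z+\tfrac12z^T(J^TM_jJ)^\circ z .$$

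*Then, for every $T\ge1$,*

$$\mathbb EF_{T+\lambda}(Q')\le\mathbb EF_T(Q)\qquad\text{and}\qquad\mathbb EF_{T+\lambda}(Q)\le\mathbb EF_T(Q').\tag{4.3}$$

The proof interpolates between $Q$ and $Q'$ while changing the temperature. The derivative in the temperature dominates the interpolation error. See Appendix A.2.

**Remark 4.6.** In the application, $D_j=\mathrm{KL}(p_k\|p_j)$, and $Q_j$ is the centered log-likelihood ratio of $p_j$ to $p_k$ under $p_k$. Then $-\mathbb EF_1(Q)=\mathrm{KL}(p_k\|q)$. The upper bound of Kolchinsky and Tracey uses $-F_1(0)$, which discards the fluctuations $Q_j$. Theorem 4.5 retains them with logarithmically many variables.

### 4.2 General covariance case

**Theorem 4.7.** *There is a deterministic algorithm that, given any Gaussian mixture $q$ and $\delta\in(0,\frac12)$, uses at most $(mK/\delta)^C$ operations and outputs $\widehat I$ such that*

$$I[q]\le\widehat I\le C\,I[q]+\delta .$$

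The proof compares each component with a nearby reference component, and splits it along the directions in which it is more than twice as wide in variance. Polynomially many pieces suffice, and a pairwise formula applies to the pieces. See Appendix A.4.

A pairwise formula for the original components cannot replace either algorithm.

**Definition 4.8.** Two mixtures on $\mathbb R^m$ with the same weights are *pairwise equivalent* if, for all $k,l$, some volume-preserving affine map sends components $k$ and $l$ of the first to components $k$ and $l$ of the second. An entropy estimator is *pairwise* if it takes equal values on pairwise equivalent mixtures.

This class contains $\underline H$, $\widetilde H$, the Jensen bound, and the estimators of Kolchinsky and Tracey and of Lee. It also contains every correction of them that is a function of the weights and the separation ratios $\alpha_{k,k'}$ of Furuya et al.

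**Proposition 4.9.** *For every $\varepsilon>0$ there is $\kappa$ such that, for arbitrarily large $K$, there are pairwise equivalent mixtures $q^+,q^-$ with covariance ratio at most $\kappa$ and*

$$I[q^+]\ge(1-\varepsilon)\log K,\qquad I[q^-]\le\varepsilon\log K .$$

*Hence every pairwise estimator errs by at least $(\frac12-\varepsilon)\log K$ on one of them, and no pairwise estimator determines $I[q]$ within a universal factor.*

See Appendix A.5 for the construction.

## 5 Limitations and future work

- We have not obtained an approximation scheme for unbounded covariance ratio. It is open whether the factor $C$ in Theorem 4.7 can be replaced by $1+\varepsilon$.

- The exponent in Theorem 4.2 is large and has not been optimized. Monte Carlo estimation is far cheaper when a probabilistic guarantee suffices. We do not know whether a deterministic cost polynomial in $1/\varepsilon$ is possible.

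- We have not analyzed rounding errors, or derivatives with respect to the means and covariance matrices.

# Appendix

## A Proofs in Section 4

### A.1 Preliminaries

Let $y$ be a standard Gaussian vector in $\mathbb R^n$. For symmetric $A$ with $\|A\|_{\rm op}\le\frac14$,

$$\begin{aligned}\log\mathbb Ee^{\,b\cdot y+y^TAy-\operatorname{tr}A}&=\tfrac12b^T(\mathrm{Id}-2A)^{-1}b-\tfrac12\log\det(\mathrm{Id}-2A)-\operatorname{tr}A\\&\le|b|^2+2\|A\|_F^2 .\end{aligned}\tag{A.1}$$

Since $x\le8e^{x/8}$, we also have

$$\mathbb E\big[|y|^2;\,|y|^2>t\big]\le8e^{-t/8}\,\mathbb Ee^{|y|^2/4}=8\cdot2^{n/2}e^{-t/8}.\tag{A.2}$$

For positive weights $\pi_j$, the Gibbs variational principle states that

$$\log\sum_j\pi_je^{f_j}=\max_w\big\{w\cdot f-\mathrm{KL}(w\|\pi)\big\}.\tag{A.3}$$

Here $w$ ranges over probability vectors, and $\mathrm{KL}(w\|\pi)=\sum_jw_j\log(w_j/\pi_j)$.

The Bhattacharyya distance is $B(p,p')=-\log\int\sqrt{pp'}$. For Gaussians,

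$$B\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)=\tfrac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')+\tfrac12\sum_i\psi(\omega_i),\tag{A.4}$$

where $\omega_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$ and $\psi(\omega)=\log\cosh(\frac12\log\omega)=\psi(1/\omega)$. We use the elementary inequalities

$$\frac{(\omega-1)^2}{2\max(1,\omega)}\le\omega-1-\log\omega\le C\max(1,\omega)\psi(\omega),\qquad1+\log\omega\le C\psi(\omega)\ \ (\omega\ge2).\tag{A.5}$$

The first follows from $\omega-1-\log\omega=\int_1^\omega\frac{x-1}x\,dx$. The others follow from the behavior of $\psi$ at $0$, $1$ and $\infty$.

The next lemma is a form of the Haussler–Opper lower bound.

**Lemma A.1.** *Let $X$ have a positive density $p_\Theta$ given $\Theta$, with $I(\Theta;X)<\infty$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $X$. Then*

$$I(\Theta;\Theta')+\mathbb EB(p_\Theta,p_{\Theta'})\le I(\Theta;X).$$

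*Proof.* Let $q$ be the density of $X$. The pair $(\Theta,\Theta')$ has density $\rho(\theta,\theta')=\int p_\theta p_{\theta'}/q$ with respect to the product of its marginals. Given this pair, $X$ has density $p_\Theta p_{\Theta'}/(q\rho)$. Thus $q(X)/\sqrt{p_\Theta(X)p_{\Theta'}(X)}$ has conditional mean $e^{-B}/\rho$. Its logarithm has mean $-I(\Theta;X)$, and $\mathbb E\log\rho=I(\Theta;\Theta')$. Jensen's inequality gives the claim. ∎

### A.2 Proof of Theorem 4.5

We first construct $J$. Let $\eta>0$ be smaller than a suitable absolute constant, let $N\ge1$, and put $d=\lceil N/\eta^4\rceil$.

Consider a vector $a$ and a symmetric matrix $M$ with $\|M\|_{\rm op}\le1$ and $\|M\|_F^2\le N$. Write $M=L+R$, where $L$ is the spectral part with eigenvalues of modulus greater than $\eta$. Let $\Pi$ be the orthogonal projection onto the span of $a$ and the range of $L$. Then

$$\|R\|_{\rm op}\le\eta,\qquad\operatorname{rank}\Pi\le1+N/\eta^2\le2\eta^2d .$$

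Given $J$, we write $M'=(J^TMJ)^\circ$.

**Lemma A.2.** *Given at most $e^{2N}$ such pairs $(a,M)$, one can find $J\in\{\pm d^{-1/2}\}^{m\times d}$ in $m^Ce^{Cd}$ operations so that every pair satisfies:*

(a) $\|\Pi(JJ^T-\mathrm{Id})\Pi\|_{\rm op}\le C\eta$;

(b) $\|RJ\|_{\rm op}\le C\eta$ *and* $\|(J^TRJ)^\circ\|_{\rm op}\le C\eta$;

(c) *every diagonal entry of $J^TLJ$ has modulus at most $C\eta$;*

(d) *both $\|MJ\|_F^2$ and $\|M'\|_F^2$ equal $(1+O(\eta))\|M\|_F^2$.*

*Proof.* Write $J=d^{-1/2}[u_1,\dots,u_d]$ and $u=(u_1,\dots,u_d)\in\{\pm1\}^{md}$. We fix the signs one at a time, column by column. In this proof, $\mathbb E$ treats the coordinates not yet fixed as independent standard Gaussians.

**Quadratic tests.** A test consists of a nonzero symmetric $md\times md$ matrix $A$ and a level $r\ge1$. Its two potentials are

$$e^{-2r}\,\mathbb E\exp(\pm\theta\,u^TA^\circ u),\qquad\theta=\tfrac18\big(\|A\|_{\rm op}+\|A\|_F/\sqrt r\big)^{-1}.$$

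We have $\|A^\circ\|_{\rm op}\le2\|A\|_{\rm op}$ and $\|A^\circ\|_F\le\|A\|_F$. By (A.1), each potential can be computed at every stage and is initially at most $e^{-r}$. If both are at most $1$ once all signs are fixed, then

$$|u^TAu-\operatorname{tr}A|=|u^TA^\circ u|\le16\big(r\|A\|_{\rm op}+\sqrt r\|A\|_F\big).\tag{A.6}$$

Put $r_1=C_1\eta^2d$ and $r_2=C_1d$, with $C_1$ a large absolute constant. For each pair, define

$$S_b=\frac1d\sum_{i<b}Mu_iu_i^TM,\qquad1\le b\le d+1 .$$

Let $x$ range over a $\frac14$-net of the unit sphere in the range of $\Pi$, and let $y$ range over a $\frac14$-net of the unit sphere in $\mathbb R^d$. In dimension $n$, such a net of size $e^{O(n)}$ is obtained by normalizing the nonzero lattice points in a ball of radius $C\sqrt n$. We use the following tests, omitting those with $A=0$.

| $d\cdot A$ | Level | Consequence of (A.6) |
|---|---|---|
| $\mathrm{Id}_d\otimes xx^T$ | $r_1$ | $\lvert J^Tx\rvert^2=1+O(\eta)$ |
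| $yy^T\otimes R^2$ | $r_2$ | $\lvert RJy\rvert^2=O(\eta^2)$ |
| $(yy^T)^\circ\otimes R$ | $r_2$ | $y^T(J^TRJ)^\circ y=O(\eta)$ |
| $e_be_b^T\otimes\Pi$, $\ b\le d$ | $r_1$ | $\lvert\Pi u_b\rvert^2/d=O(\eta^2)$ |
| $\big(\sum_{i<b}e_ie_i^T\big)\otimes M^2$, $\ b\le d+1$ | $r_1$ | $\operatorname{tr}S_b=\big(\frac{b-1}d+O(\eta)\big)\lVert M\rVert_F^2$ |

The last column uses $\|R\|_{\rm op}\le\eta$, $\|R\|_F^2\le\eta^4d$, $\operatorname{rank}\Pi\le2\eta^2d$ and $\|M^2\|_F\le\|M\|_F^2$.

The operator norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $\frac14$-net. The table therefore gives (a), (b), (c) and the first part of (d).

**The quartic condition.** For the second part of (d), assume $M\ne0$ and note that

$$\|M'\|_F^2=\frac2d\sum_{b\le d}u_b^TS_bu_b .$$

Let $\bar S_b=S_b/(2\|M\|_F^2)$ if this matrix has trace at most $1$, and let $\bar S_b=0$ otherwise. Then $\|\bar S_b\|_F\le1$, and $\bar S_b$ depends only on the columns before $b$. While column $b$ is being fixed, we use the two further potentials

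$$e^{-2r_1+\eta^2(d-b)}\,\mathbb E\exp\Big(\pm\frac\eta8\sum_{i\le b}u_i^T\bar S_i^\circ u_i\Big).$$

They are initially at most $e^{-r_1}$. By (A.1), they do not increase when we pass to the next column.

Suppose that all potentials are at most $1$ at the end. The last row of the table shows that $\operatorname{tr}S_b\le2\|M\|_F^2$ for all $b$. Hence

$$\Big|\sum_{b\le d}\big(u_b^TS_bu_b-\operatorname{tr}S_b\big)\Big|\le C\eta d\,\|M\|_F^2 .$$

Since $\frac2d\sum_{b\le d}\frac{b-1}d=1-\frac1d$, this gives the second part of (d).

**Choosing the signs.** We have $\eta^2d\ge\max(N,\sqrt d)$. Thus there are at most $e^{C\eta^2d}$ potentials of level $r_1$ and at most $e^{Cd}$ of level $r_2$. For $C_1$ large, their initial sum is at most $1$.

Every exponent is affine in the coordinate being fixed, and $\cosh x\le e^{x^2/2}$. Replacing that Gaussian coordinate by a uniform sign therefore does not increase the expected sum. We choose the sign that gives the smaller sum, so the final sum is at most $1$.

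There are $md$ steps, and each evaluates $e^{Cd}$ Gaussian integrals of the form (A.1). ∎

*Proof of Theorem 4.5.* Put $t=2\tau^2/\lambda$ and $\eta=c_0/t^2$, with $c_0$ a small absolute constant. Set $a_0=0$, $M_0=0$ and $D_0=0$. Apply Lemma A.2 to the pairs

$$(a,M)=\frac1{2\tau}(a_j-a_l,\,M_j-M_l),\qquad0\le j,l\le K .$$

By (4.2), they satisfy $\|M\|_{\rm op}\le1$ and

$$\sigma^2:=|a|^2+\|M\|_F^2\le\tfrac12(D_j+D_l)\le N .$$

For later use, the pairs with $l=0$ give

$$\|M_j'\|_{\rm op}\le C\tau,\qquad|J^Ta_j|^2+\|M_j'\|_F^2\le C\tau^2D_j.\tag{A.7}$$

Let $g$ and $z$ be independent. For $\varphi\in[0,\pi/2]$, write $c=\cos\varphi$ and $s=\sin\varphi$.

**Step 1: One pair.** Define

$$v=a+cMg+sMJz,\qquad v'=J^Ta+cJ^TMg+sM'z,\qquad\xi=|v'|^2-|v|^2.\tag{A.8}$$

We claim that

$$\mathbb Ee^{\pm t\xi}\le e^{\sigma^2}.\tag{A.9}$$

Put $y=(g,z)$, $G=[cM,\ sMJ]$ and $G'=[cJ^TM,\ sM']$. Then

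$$\xi=\mathbb E\xi+2\beta\cdot y+y^T\Delta y-\operatorname{tr}\Delta,$$

where $\beta=G'^TJ^Ta-G^Ta$ and $\Delta=G'^TG'-G^TG$. By (a) and (d),

$$\mathbb E\xi=|J^Ta|^2-|a|^2+\|G'\|_F^2-\|G\|_F^2=O(\eta\sigma^2).$$

Let $G_0=[cL,\ sLJ]$. Its range lies in that of $\Pi$, so (a) shows that $G_0$ and $J^TG_0$ have operator norm $O(1)$. By (b) and (c),

$$\|G-G_0\|_{\rm op}\le C\eta,\qquad\|G'-J^TG_0\|_{\rm op}\le C\eta .$$

Using (a) again, we obtain $\|\Delta\|_{\rm op}\le C\eta$ and $|\beta|\le C\eta|a|$. Moreover,

$$\|\Delta\|_F^2\le\|\Delta\|_{\rm op}\big(\|G\|_F^2+\|G'\|_F^2\big)\le C\eta\sigma^2 .$$

For $c_0$ small, $t\|\Delta\|_{\rm op}\le\frac14$, and (A.1) gives $\log\mathbb Ee^{\pm t\xi}\le Ct^2\eta\sigma^2\le\sigma^2$. This proves (A.9).

**Step 2: Interpolation.** By (A.3),

$$F_T(y)=\max_w\{w\cdot y-T\Lambda(w)\},\qquad\Lambda(w)=\mathrm{KL}(w\|\pi)+\sum_jw_jD_j .\tag{A.10}$$

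Both terms of $\Lambda$ are nonnegative. If $w$ is the maximizer, then

$$\nabla F_T=w,\qquad\nabla^2F_T=\frac{\operatorname{diag}(w)-ww^T}T,\qquad\partial_TF_T=-\Lambda(w).$$

Define

$$Q_j^\varphi=c\,a_j\cdot g+s\,J^Ta_j\cdot z+\frac{c^2}2\big(g^TM_jg-\operatorname{tr}M_j\big)+cs\,g^TM_jJz+\frac{s^2}2z^TM_j'z .$$

Thus $Q^0=Q$ and $Q^{\pi/2}=Q'$. Let $v_j,v_j'$ be given by (A.8) with $(a_j,M_j)$ in place of $(a,M)$. Direct differentiation gives $\nabla_gQ_j^\varphi=cv_j$, $\nabla_zQ_j^\varphi=sv_j'$ and

$$\partial_\varphi Q_j^\varphi=c\,\big(z\cdot v_j'-\operatorname{div}_zv_j'\big)-s\,\big(g\cdot v_j-\operatorname{div}_gv_j\big).$$

Here $\operatorname{div}_zv_j'=0$, because $M_j'$ has zero diagonal.

Let $w$ be the maximizer in (A.10) at $y=Q^\varphi$. Gaussian integration by parts yields

$$\begin{aligned}\mathbb E\,w\cdot\partial_\varphi Q^\varphi&=\frac{cs}T\,\mathbb E\sum_{j,l}\big(w_j\mathbf 1_{j=l}-w_jw_l\big)\big(v_j'\cdot v_l'-v_j\cdot v_l\big)\\&=\frac{2\tau^2cs}T\,\mathbb E\sum_{j,l}w_jw_l\,\xi_{jl},\end{aligned}$$

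where $\xi_{jl}$ is the variable (A.8) for the pair $(j,l)$.

Apply (A.3) to $w\otimes w$ and $\pi\otimes\pi$:

$$\sum_{j,l}w_jw_l\Big(\pm t\xi_{jl}-\frac{D_j+D_l}2\Big)\le2\,\mathrm{KL}(w\|\pi)+\log\sum_{j,l}\pi_j\pi_l\,e^{\pm t\xi_{jl}-(D_j+D_l)/2}.$$

By (A.9) and Jensen's inequality, the last term has nonpositive expectation. Thus $|\mathbb E\sum w_jw_l\xi_{jl}|\le\frac2t\mathbb E\Lambda(w)$. For $T\ge1$, it follows that

$$\big|\mathbb E\,w\cdot\partial_\varphi Q^\varphi\big|\le2\lambda cs\,\mathbb E\Lambda(w).$$

Since $\partial_TF_T=-\Lambda(w)$ and $(\sin^2\varphi)'=2cs$, the function $\varphi\mapsto\mathbb EF_{T+\lambda\sin^2\varphi}(Q^\varphi)$ is nonincreasing. Likewise, $\varphi\mapsto\mathbb EF_{T+\lambda\cos^2\varphi}(Q^\varphi)$ is nondecreasing. The differentiations are justified because $Q^\varphi$ is polynomial in $(g,z)$ and the derivatives of $F_T$ used here are bounded. Comparing $\varphi=0$ with $\varphi=\pi/2$ gives (4.3). ∎

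### A.3 Proofs of Theorem 4.2 and Corollary 4.4

**Lemma A.3.** *Under (4.2), for $\lambda\in(0,1)$ one can compute a number $\Phi$ with*

$$\mathbb EF_{1+4\lambda}(Q)-e^{-N}\le\Phi\le\mathbb EF_1(Q)+e^{-N}$$

*in $m^C\exp\big(N(2\tau/\lambda)^C\big)$ operations.*

*Proof.* Take $\eta$, $d$ and $Q'$ from Appendix A.2. Round each coordinate of $z$ to the nearest point of $\eta\mathbb Z$, and call the result $\hat z$. Put $h=\hat z-z$ and $\bar z=z+h/2$. Then

$$E_j:=Q_j'(\hat z)-Q_j'(z)=J^Ta_j\cdot h+h^TM_j'\bar z .$$

The pairs $(h_b,\bar z_b)$ are independent, and $h_b$ is symmetric with $|h_b|\le\eta/2$. The Cauchy–Schwarz inequality and Hoeffding's lemma give

$$\mathbb Ee^{\alpha h_b+\beta\bar z_b}\le e^{\eta^2\alpha^2/2+2\beta^2}\qquad(\alpha,\beta\in\mathbb R).$$

Since $M_j'$ has zero diagonal, $E_j$ is affine in each pair. Replacing the pairs one at a time by $(\eta\gamma_b,2\gamma_b')$, with independent standard Gaussians $\gamma_b,\gamma_b'$, can therefore only increase $\mathbb Ee^{\pm E_j/\lambda}$. By (A.1) and (A.7), for $c_0$ small,

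$$\log\mathbb Ee^{\pm E_j/\lambda}\le C\eta^2\tau^2\lambda^{-2}D_j\le D_j .$$

Jensen's inequality now gives $\mathbb EF_\lambda(\pm E)\le0$.

By (A.10), $F_{T+\lambda}(y+y')\le F_T(y)+F_\lambda(y')$. Combining this with (4.3), we obtain

$$\mathbb EF_{1+4\lambda}(Q)\le\mathbb EF_{1+3\lambda}(Q'(z))\le\mathbb EF_{1+2\lambda}(Q'(\hat z))\le\mathbb EF_{1+\lambda}(Q'(z))\le\mathbb EF_1(Q).$$

Let $\Phi$ be the middle expectation, with $Q'(\hat z)$ replaced by $0$ when $|\hat z|>8\sqrt d$. This is a sum over at most $(C/\eta)^d$ lattice points with explicit probabilities, which gives the stated cost.

It remains to bound the effect of this replacement. The function $F_T$ is $1$-Lipschitz in the maximum norm. Since $|\hat z|\le2|z|$, the discarded event implies $|z|^2>16d$, and on it $|Q_j'(\hat z)|\le C\tau|z|^2$ by (A.7). By (A.2), the expectation changes by at most $C\tau e^{-d}\le e^{-N}$. ∎

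Next we compare one Gaussian $p=\mathcal N(\mu,\Sigma)$ with the mixture $q$. Put $D_j=\mathrm{KL}(p\|p_j)$ and $w_j(x)=\pi_jp_j(x)/q(x)$, and let

$$\Lambda_p=\mathbb E_{X\sim p}\,\Lambda(w(X)).$$

**Lemma A.4.** *Suppose that $\Sigma\preceq\kappa\Sigma_j$ for all $j$. Then*

$$D_j\le C\kappa B(p,p_j),\qquad\Lambda_p\le2\,\mathrm{KL}(p\|q)+20\kappa\log K.\tag{A.11}$$

*Moreover, for $\varepsilon,\delta\in(0,\frac12)$, one can compute $\widehat D$ in $m^C(K/\delta)^{(\kappa/\varepsilon)^C}$ operations so that*

$$0\le\widehat D-\mathrm{KL}(p\|q)\le\varepsilon\big(\mathrm{KL}(p\|q)+\Lambda_p\big)+\delta .$$

*Proof.* After an affine change of variables, $p=\mathcal N(0,\mathrm{Id})$ and $\Omega_j:=\Sigma_j^{-1}\preceq\kappa\,\mathrm{Id}$. The function $Q_j=\log(p_j/p)+D_j$ has the form (4.1), with $a_j=\Omega_j\mu_j$ and $M_j=\mathrm{Id}-\Omega_j$. We have $\mathbb EF_1(Q)=-\mathrm{KL}(p\|q)$, and the maximizer in (A.10) at $T=1$ is $w(g)$.

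If $\omega_i$ are the eigenvalues of $\Omega_j$, then

$$2D_j=\mu_j^T\Omega_j\mu_j+\sum_i(\omega_i-1-\log\omega_i).$$

Thus (A.4) and (A.5) give the first inequality of (A.11), and also

$$\|M_j\|_{\rm op}\le\kappa,\qquad|a_j|^2+\|M_j\|_F^2\le4\kappa D_j .$$

Put $A_j=D_j-\log\pi_j$, and let $A=A_{j_0}$ be the smallest of these numbers. By (A.1),

$$\mathbb Ee^{\theta Q_j}\le e^{4\kappa\theta^2A_j}\qquad\text{for }|\theta|\le\frac1{2\kappa}.\tag{A.12}$$

For $\rho\in(0,1)$, taking $\theta=\rho/(4\kappa)$ gives $\mathbb E\max_j(Q_j-\rho A_j)\le4\kappa\rho^{-1}\log K$. Also,

$$\sum_jw_jA_j-\log K\le\Lambda(w)\le\sum_jw_jA_j .$$

Since $-F_1(Q)=\Lambda(w)-w\cdot Q$, we conclude that

$$\mathrm{KL}(p\|q)\ge(1-\rho)\,\mathbb E\sum_jw_jA_j-5\kappa\rho^{-1}\log K.\tag{A.13}$$

The choice $\rho=\frac12$ proves the second inequality of (A.11).

**Case 1: $A\ge80\kappa\varepsilon^{-2}\log K$.** Output $\widehat D=A$. We have $\mathrm{KL}(p\|q)\le A$ because $q\ge\pi_{j_0}p_{j_0}$. By (A.13) with $\rho=\varepsilon/4$, we have $\mathrm{KL}(p\|q)\ge(1-\varepsilon/2)A$. This proves the claim.

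**Case 2: $A<80\kappa\varepsilon^{-2}\log K$.** Put

$$N=3A+32\kappa\log(128\kappa K/\delta),\qquad S=\{j:D_j\le N\}.$$

Then $j_0\in S$. Let $F_T^S$ denote $F_T$ with the sum restricted to $S$.

Take $\theta=1/(16\kappa)$ and $T\in[1,2]$. For $x_j\ge0$, we have $\log(1+\sum_jx_j)\le\theta^{-1}\sum_jx_j^\theta$. Together with (A.12) and the Cauchy–Schwarz inequality, this gives

$$\begin{aligned}0\le\mathbb E\big[F_T(Q)-F_T^S(Q)\big]&\le\frac2\theta\sum_{j\notin S}e^{\theta(A-A_j)}\,\mathbb Ee^{\theta(Q_j-Q_{j_0})/T}\\&\le\frac2\theta\sum_{j\notin S}e^{\theta(3A-A_j)/2}\le\frac\delta4 .\end{aligned}$$

Apply Lemma A.3 to the indices in $S$, with $\tau=2\kappa$ and $\lambda=\varepsilon/4$. Output $\widehat D=e^{-N}-\Phi$. Since $e^{-N}\le\delta/4$,

$$-\mathbb EF_1(Q)\le\widehat D\le-\mathbb EF_{1+\varepsilon}(Q)+\delta .$$

By (A.10), $F_{1+\varepsilon}(Q)\ge F_1(Q)-\varepsilon\Lambda(w(g))$, which proves the error bound. The cost bound follows from $N\le(\kappa/\varepsilon)^C\log(K/\delta)$. ∎

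*Proof of Theorem 4.2.* Apply Lemma A.4 to each $p=p_k$ with accuracy $\varepsilon'$, and put $\widehat H=\underline H[q]+\sum_k\pi_k\widehat D_k$.

Let $Z'$ be a conditionally independent copy of $Z$ given $X$. By (A.11) and Lemma A.1,

$$\sum_k\pi_k\Lambda_{p_k}=I(Z;X)+\mathbb E\,\mathrm{KL}(p_Z\|p_{Z'})\le(1+C\kappa)I[q].$$

Hence (3.1) gives

$$0\le\widehat H-H[q]\le\varepsilon'(2+C\kappa)I[q]+\delta .$$

Choose $\varepsilon'=\varepsilon/(2+C\kappa)$. ∎

*Proof of Corollary 4.4.* Write $p=\sum_k\pi_k'p_k'$. Then

$$\mathrm{KL}(p\|q)=\sum_k\pi_k'\,\mathrm{KL}(p_k'\|q)-I[p],\qquad I[p]\le\log K .$$

Approximate the sum by Lemma A.4 and $I[p]$ by Theorem 4.2, taking both accuracy parameters equal to $\varepsilon'$. By (A.11), the total error is at most $C\kappa\varepsilon'(\mathrm{KL}(p\|q)+\log K)$. Choose $\varepsilon'=\varepsilon/(C\kappa)$. ∎

### A.4 Proof of Theorem 4.7

Put $\rho=(\delta/4K)^2$. Delete the components of weight less than $\rho/K$ and renormalize, obtaining $q'$. The deleted weight is at most $\rho$. Conditioning on whether $Z$ is a deleted label gives

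$$(1-\rho)I[q']\le I[q]\le I[q']+2\sqrt\rho+\rho\log K\le I[q']+\delta .$$

It therefore suffices to compute $\widehat I\in[I[q],CI[q]]$ in time polynomial in $m$ and $1/\pi_{\min}$, where $\pi_{\min}=\min_k\pi_k$.

**Step 1: A reference component.** Let $B_{kj}=B(p_k,p_j)$ and $\zeta_k=\sum_j\pi_je^{-B_{kj}}$. By (A.3) and Lemma A.1,

$$-\sum_k\pi_k\log\zeta_k\le I(Z;Z')+\mathbb EB_{ZZ'}\le I[q].$$

Let $\zeta_k'$ be the same sum restricted to $B_{kj}\le\log(2/\pi_{\min})$, and let $\beta_k$ be the total weight of the omitted indices. Since $\zeta_k'\ge\pi_k$, we have $\zeta_k\le\zeta_k'(1+\beta_k/2)$. Also $\beta_k\le1-\zeta_k'\le-\log\zeta_k'$. Hence $-\log\zeta_k'\le-2\log\zeta_k$.

Given $Z=k$, draw a label $U$ independently of $X$, with probability $\pi_je^{-B_{kj}}/\zeta_k'$ for each retained $j$. Then

$$I(Z;U)+\mathbb EB_{ZU}\le-\sum_k\pi_k\log\zeta_k'\le2I[q].\tag{A.14}$$

The chain rule gives

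$$I(Z;X\mid U)\le I[q]\le I(Z;U)+I(Z;X\mid U).\tag{A.15}$$

**Step 2: Splitting.** Given $U$, use affine coordinates in which $p_U=\mathcal N(0,\mathrm{Id})$. In these coordinates, write $p_Z=\mathcal N(\mu,A+S)$. Here $S$ is obtained from the covariance matrix by replacing every eigenvalue greater than $2$ by $1$. Then $0\prec S\preceq2\,\mathrm{Id}$, and (A.4) and (A.5) give

$$\operatorname{rank}A+\log\det(\mathrm{Id}+A)+\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,\mathrm{Id})\big)\le CB_{ZU}.\tag{A.16}$$

Represent $X$ by drawing $Y\sim\mathcal N(\mu,A)$ and then $X\sim\mathcal N(Y,S)$. With $\Theta=(Z,Y)$, the bounds (A.14)–(A.16) imply

$$I(\Theta;X\mid U)=I(Z;X\mid U)+\tfrac12\mathbb E\log\det(\mathrm{Id}+A)\le CI[q].\tag{A.17}$$

We next quantize $Y$. If $A=0$, set $\hat Y=Y$. Otherwise let $\alpha_1,\dots,\alpha_r>1$ be the nonzero eigenvalues of $A$. Round the coordinates of $Y-\mu$ in the corresponding eigenbasis to the nearest integers $n_i$. If $\sum_in_i^2/\alpha_i>t:=C_2B_{ZU}$, reset $n$ to $0$. Put $\hat Y=\mu+n$.

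Given $(Z,U)$, the number of possible values is at most

$$e^t\prod_i\sum_{n\in\mathbb Z}e^{-n^2/\alpha_i}\le e^t\prod_i3\sqrt{\alpha_i}\le e^{CB_{ZU}}\le(2/\pi_{\min})^C .$$

Their probabilities are explicit.

Write the coordinates of $Y-\mu$ as $\sqrt{\alpha_i}\,y_i$, with $y$ standard Gaussian. A reset requires $|y|^2>t/4$. By (A.16), $\max_i\alpha_i\le e^{CB_{ZU}}$ and $1\le r\le CB_{ZU}$. For $C_2$ a large absolute constant, (A.2) therefore gives

$$\mathbb E\big[|Y-\hat Y|^2\mid Z,U\big]\le r\le CB_{ZU}.\tag{A.18}$$

**Step 3: The estimator.** Let $\nu_U$ be the conditional law of $\hat Y$ given $U$. Define

$$\Gamma=-\mathbb E\log\sum_y\nu_U(y)\,e^{-|\hat Y-y|^2},\qquad\widehat I=I(Z;U)+C_3\,\mathbb EB_{ZU}+\Gamma .$$

All these quantities are sums with polynomially many terms.

For any mixture, convexity of log-sum-exp gives

$$\mathrm{KL}\Big(p\,\Big\|\sum_y\nu(y)p_y\Big)\le-\log\sum_y\nu(y)e^{-\mathrm{KL}(p\|p_y)} .$$

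Use this with $p_y=\mathcal N(y,\mathrm{Id})$, together with $\frac12|Y-y|^2\le|Y-\hat Y|^2+|\hat Y-y|^2$. By (A.16) and (A.18),

$$I(Z;X\mid U)\le I(\Theta;X\mid U)\le\mathbb E\,\mathrm{KL}\Big(\mathcal N(Y,S)\,\Big\|\sum_y\nu_U(y)p_y\Big)\le C\,\mathbb EB_{ZU}+\Gamma .$$

By (A.15), $I[q]\le\widehat I$ for a suitable absolute constant $C_3$.

Conversely, let $\Theta'=(Z',Y')$ be a conditionally independent copy of $\Theta$ given $(X,U)$, with quantization $\hat Y'$. The two noise covariance matrices are at most $2\,\mathrm{Id}$. By (A.4), the Bhattacharyya distance between the laws of $X$ given $\Theta$ and given $\Theta'$ is therefore at least $|Y-Y'|^2/16$.

Apply (A.3), and then Lemma A.1 conditionally on $U$:

$$\begin{aligned}\Gamma&\le I(\hat Y;\hat Y'\mid U)+\mathbb E|\hat Y-\hat Y'|^2\\&\le I(\Theta;\Theta'\mid U)+3\,\mathbb E|Y-Y'|^2+6\,\mathbb E|Y-\hat Y|^2\\&\le48\,I(\Theta;X\mid U)+C\,\mathbb EB_{ZU}.\end{aligned}$$

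By (A.14) and (A.17), $\widehat I\le CI[q]$. ∎

### A.5 Proof of Proposition 4.9

Let $n\ge3$ and $L=\log n$. In $\mathbb R^n$, put

$$\Sigma_k^+=L^{-2/n}\big(\mathrm{Id}+(L^2-1)e_ke_k^T\big),\qquad\Sigma_k^-=(\Sigma_k^+)^{-1},\qquad q_0^\pm=\frac1n\sum_{k=1}^n\mathcal N(0,\Sigma_k^\pm).$$

All determinants equal $1$, and both mixtures have covariance ratio $L^2$.

For $k\ne l$, consider the map that swaps coordinates $k$ and $l$, divides these two coordinates by $L$, and multiplies the whole vector by $L^{2/n}$. It preserves volume and sends components $k,l$ of $q_0^+$ to components $k,l$ of $q_0^-$. The mixtures are thus pairwise equivalent.

Comparing each component of $q_0^-$ with $\mathcal N(0,L^{2/n}\mathrm{Id})$ gives

$$I[q_0^-]\le\tfrac12\big(L^{-2}-1+2\log L\big)\le\log\log n .$$

For $q_0^+$, guess the label as the coordinate of largest modulus. The error probability is

$$P_e=\mathbb P\Big(L|g_1|\le\max_{l\ge2}|g_l|\Big)\le\frac{\mathbb E\max_l|g_l|}L\le\frac{\sqrt{2\log2n}}L .$$

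Fano's inequality gives $I[q_0^+]\ge(1-P_e)\log n-\log2$. We can therefore fix $n$ so large that

$$I[q_0^+]\ge(1-\varepsilon)\log n,\qquad I[q_0^-]\le\varepsilon\log n .$$

Finally, let $q^\pm=(q_0^\pm)^{\otimes r}$, so that $K=n^r$. Taking products preserves pairwise equivalence and the covariance ratio, and it multiplies the mutual information by $r$. Since $\underline H[q^+]=\underline H[q^-]$, the two entropies differ by at least $(1-2\varepsilon)\log K$, while every pairwise estimator assigns them the same value. ∎
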